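# EIGENVALUES AND MIXING TIMES OF CONCENTRATED MARKOV CHAINS WITHOUT REVERSIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article shows that concentration of the stationary distribution $\pi$ can replace reversibility in the convergence theory of finite irreducible Markov chains. Let $\kappa=\sum_x\pi(x)^2p(x,x)$ be positive. We prove that the mixing time is at most a universal constant times the hitting time of large sets divided by $\kappa$, and that the absolute spectral gap is at least $\kappa/25$ times the singular value gap. Among lazy chains, both bounds are optimal for every $\pi$, up to universal constants: the worst loss due to irreversibility is of order $1/\sum_x\pi(x)^2$. We then drop all assumptions on holding probabilities. A Cheeger inequality for the whole spectrum holds uniformly over the chains with stationary distribution in a given family if and only if, uniformly over the family, the states cannot be split into two or more classes of nearly equal mass. As an application, a bound of François for the Metropolis–Hastings dynamics on $n$ states is extended from confidence levels above 0.702 to all levels above $1/n$, with the correct exponential order in the temperature.

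*Keywords:* Non-reversible Markov chain; eigenvalues; isoperimetric constant; hitting time; maximal inequality; Metropolis–Hastings dynamics

2020 Mathematics Subject Classification: Primary 60J10; Secondary 15A42, 65C05

## 1. Introduction

A Monte Carlo minimization algorithm runs a Markov chain whose stationary distribution $\pi$ gives a substantial mass to the minimizer $x_*$ of a function on a large finite set. The mass $\pi(x_*)$ is the confidence level of the algorithm, and the running time is the time needed to approach $\pi$.

For lazy reversible chains, this time is governed by geometry. The rate of convergence is determined by a Poincaré inequality and is bounded in terms of an isoperimetric constant. The mixing time is comparable to the time needed to hit large sets. These facts fail for general chains, which may visit every region quickly and still remember their position along a cycle.

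François [10] observed that concentration of $\pi$ works against this kind of memory. He proved that, for a reversible chain with $\pi(x_*)>0.702$, the isoperimetric constant controls the negative eigenvalues as well as the positive ones. He also asked for analogous results at lower confidence levels. This leads to a general question: *how much does the stationary distribution alone limit the periodic behaviour of a chain?*

We answer this question without assuming reversibility, by bounds that do not involve the number of states. For lazy chains the answer is given, up to universal constants, by the collision probability $\sum_x\pi(x)^2$. For arbitrary chains it is given, up to a power, by how well the states can be divided into classes of equal mass.

Section 2 reviews earlier work and describes the results. Section 3 contains the precise statements and their proofs. Section 4 treats the Metropolis–Hastings dynamics, and Section 5 discusses the scope of the bounds.

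## 2. Background and presentation of the main results

### 2.1. Previous results

Throughout, $P=(p(x,y))$ is an irreducible transition matrix on a set $E$ of $n\ge2$ states, with stationary distribution $\pi$. It is *lazy* if $p(x,x)\ge\frac12$ for all $x$. Functions may be complex-valued, $\|\cdot\|_p$ is the norm of $L^p(\pi)$, and $L^2_0$ is the space of functions with $\pi(f)=0$. The letters $c,C$ denote positive universal constants, which may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

Let $\rho$ be the spectral radius of $P$ on $L^2_0$, so that $1-\rho$ is the *absolute spectral gap*. The *symmetric isoperimetric constant* and the *singular value gap* are

$$\bar\phi=\min_{\varnothing\ne S\ne E}\frac{\sum_{x\in S,\,y\notin S}\pi(x)p(x,y)}{\pi(S)\pi(S^c)},\qquad \gamma=\min_{f\in L^2_0,\ \|f\|_2=1}\|(I-P)f\|_2 .$$

One has $0<\gamma\le2$ and $\gamma\ge\bar\phi^2/8$ (Lemma 3.2). For a reversible chain, $\gamma=1-\lambda_2$, where $\lambda_2$ is the second eigenvalue.

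Write $\tau_B=\min\{t\ge0:X_t\in B\}$, and set

$$\Delta_x(t)=\|P^t(x,\cdot)-\pi\|_{TV},\qquad h_x(t)=\max_{\pi(B)\ge1/2}\mathrm P_x(\tau_B>t).$$

The *mixing time* and the *hitting time of large sets* are

$$t_{\rm mix}=\inf\{t:\max_x\Delta_x(t)\le\tfrac14\},\qquad t_{\rm H}=\max_{x,\ \pi(B)\ge1/2}\mathrm E_x[\tau_B].$$

For reversible chains, Lawler and Sokal [17] proved that $1-\lambda_2\ge\bar\phi^2/8$. François [10] obtained $1-\rho^2\ge K_*^2\bar\phi^2$, with an explicit $K_*>0$, when some state has mass above 0.702. His earlier article [9] covers masses above $\frac12$, with a smaller isoperimetric constant. Extensions of Cheeger's inequality to the whole spectrum of a non-reversible chain use laziness, a reversibilized chain or a modified isoperimetric constant [8, 18].

For lazy reversible chains, $t_{\rm mix}\asymp t_{\rm H}$. This theorem of Peres and Sousi [20] and Oliveira [19] builds on Aldous [1], and the threshold $\frac12$ is covered by [11]. Basu, Hermon and Peres [2] refined it by comparing $\Delta_x$ with $h_x$, up to time shifts of order $1/\gamma$. Their main tool is Starr's maximal inequality, which requires reversibility.

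Without reversibility, $t_{\rm H}$ and $1/\gamma$ describe the convergence of *time averages* [3, 13, 19, 20]. For the chain itself, Chatterjee [3] proved that $t_{\rm mix}\le C\gamma^{-2}\log(2/\min\pi)$ in the lazy case. Hermon [12] considered hitting time criteria involving the gap of the additive reversibilization, which can be as small as a constant times $\gamma^2$. Eberle and Lörler [7] characterized the $L^2$ relaxation time, in continuous time, by the singular value gap of a *pair* of independent copies. Other general estimates, such as [6, 16], deteriorate with the number of states.

### 2.2. Main results

Four measures of concentration will be used. The first three are

$$\kappa=\sum_x\pi(x)^2p(x,x),\qquad \chi=\sum_x\pi(x)^2,\qquad \alpha=\max_x\pi(x).$$

Note that $\alpha^2\le\chi\le\alpha$, and that $\kappa\ge\chi/2$ for lazy chains. The fourth is the *imbalance*

$$\beta=\min\Big(\max_j\pi(A_j)-\min_j\pi(A_j)\Big),$$

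where the minimum is over all partitions $(A_j)$ of $E$ into at least two non-empty classes.

Placing the states one at a time in the lighter of two classes shows that $\beta\le\alpha$. If $\alpha>\frac12$, then $\beta=2\alpha-1$. The imbalance can also be large when $\alpha<\frac12$. For instance, if three states have masses 0.4, 0.3 and 0.25, then $\beta\ge0.1$, however the remaining mass is spread.

The first result (Theorem 3.1) is that every irreducible chain satisfies

$$1-\rho\ \ge\ c\,\max(\kappa,\alpha\beta)\,\gamma, \tag{1}$$

together with a non-asymptotic $L^2$ bound at the same rate.

The second result (Theorem 3.2) extends the comparison of [2] to all irreducible chains with $\kappa>0$, with time shifts of order $1/(\kappa\gamma)$. In particular,

$$\tfrac14t_{\rm H}\ \le\ t_{\rm mix}\ \le\ C\,t_{\rm H}/\kappa . \tag{2}$$

The third result (Theorem 3.3) shows that these bounds are optimal for lazy chains. For *every* positive distribution $\pi$,

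$$\sup\frac{t_{\rm mix}}{t_{\rm H}}\ \asymp\ \sup\frac{\gamma}{1-\rho}\ \asymp\ \frac1{\sum_x\pi(x)^2}, \tag{3}$$

where the suprema are over lazy irreducible chains with stationary distribution $\pi$. When laziness is dropped, the supremum of $\gamma/(1-\rho)$ lies between $c/\beta$ and $C/(\alpha\beta)$. Corollary 3.1 then identifies the families of distributions for which an inequality of François's type holds for all irreducible chains. They are exactly the families on which $\beta$ is bounded away from zero.

## 3. Geometric inequalities for a non-reversible Markov chain

### 3.1. Preliminary estimates

The two lemmas of this subsection do not involve concentration. Variants of several of these estimates appear in [3, 13], and proofs are included for completeness.

**Lemma 3.1.** *The following statements hold.*

(a) *If $|u|\le1$, then $\operatorname{var}(u)\le4\|(I-P)u\|_1/\gamma$.*

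(b) *If $|z|=1$ and $\|f\|_2=1$, then $\operatorname{var}(|f|)\le4\|(z-P)f\|_2/\gamma$.*

(c) *For $B\subset E$ and real $s\ge0$, one has $\mathrm P_\pi(\tau_B>s)\le2e^{-\pi(B)\gamma s/8}$.*

*Proof.* Consider the Markov kernel

$$G=\gamma(\gamma I+I-P)^{-1}=\sum_{k\ge0}\gamma(1+\gamma)^{-k-1}P^k .$$

It runs the chain for an independent geometric time of mean $1/\gamma$, and $I-G=\gamma^{-1}G(I-P)$. Since $\operatorname{Re}\langle(I-P)v,v\rangle\ge0$, one has $\|(\gamma I+I-P)v\|_2^2\ge2\gamma^2\|v\|_2^2$ on $L^2_0$. Therefore, for every $v$,

$$\|Gv\|_2^2\le\|v\|_2^2-\tfrac12\operatorname{var}(v). \tag{4}$$

For (a), combine (4) with

$$\|u\|_2^2-\|Gu\|_2^2\le2\|u-Gu\|_1\le2\|(I-P)u\|_1/\gamma .$$

For (b), put $g=(z-P)f$. Then $(I-P)|f|\le|g|$, so $|f|\le G|f|+G|g|/\gamma$. Hence $\|G|f|\|_2^2\ge1-2\|g\|_2/\gamma$, and (4) applies.

For (c), let $D$ be multiplication by $\mathbf 1_{B^c}$. A function $v$ vanishing on $B$ has $\operatorname{var}(v)\ge\pi(B)\|v\|_2^2$. By (4), the norm of $GD$ is at most $e^{-\pi(B)/4}$. Let $0=S_0\le S_1\le\cdots$ be the partial sums of independent geometric times as above. Then

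$$\mathrm P_\pi(\tau_B>s)\,\mathrm P(S_k\le s)\le\mathrm P_\pi(X_{S_0},\dots,X_{S_k}\notin B)=\pi\big((DG)^kD\mathbf 1\big)\le e^{-(k+1)\pi(B)/4}.$$

Take $k=\lfloor\gamma s/2\rfloor$, for which $\mathrm P(S_k\le s)\ge\frac12$ by Markov's inequality. ∎

**Lemma 3.2.** *One has $\bar\phi^2/8\le\gamma\le8\bar\phi$ and $1/\gamma\le15\,t_{\rm H}\le60\,t_{\rm mix}$.*

*Proof.* Let $P^*$ be the adjoint of $P$ in $L^2(\pi)$. By the Cauchy–Schwarz inequality,

$$\gamma\ge1-\lambda_2\big((P+P^*)/2\big). \tag{5}$$

The reversible chain $(P+P^*)/2$ has the same constant $\bar\phi$ as $P$, so the bound of Lawler and Sokal gives $\gamma\ge\bar\phi^2/8$. Lemma 3.1(a) with $u=\mathbf 1_S$ gives $\gamma\le8\bar\phi$.

From any state, the chain is in a given set of mass at least $\frac12$ after $t_{\rm mix}$ steps with probability at least $\frac14$. Thus $t_{\rm H}\le4t_{\rm mix}$. Also $t_{\rm H}\ge1$, because some proper subset has mass at least $\frac12$.

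Finally, let $f\in L^2_0$ be real, with median $\mu$, and put $g=(I-P)f$. Let $B=\{f\le\mu\}$ and $K=DPD$, with $D$ as above. The function $u=(f-\mu)_+$ satisfies $u\le Ku+|g|$, whence $u\le\sum_{t\ge0}K^t|g|$. Now

$$|K^tv|^2\le(K^t\mathbf 1)\,P^t|v|^2,\qquad K^t\mathbf 1\le t_{\rm H}/t .$$

So $K^L$ has norm at most $\frac12$ for $L=\lceil4t_{\rm H}\rceil$, and $\|u\|_2\le2L\|g\|_2\le10t_{\rm H}\|g\|_2$. The same bound holds for $(\mu-f)_+$. Hence $\|f\|_2\le\|f-\mu\|_2\le15t_{\rm H}\|g\|_2$. For complex $f$, separate the real and imaginary parts. ∎

### 3.2. Estimates for the whole spectrum

**Theorem 3.1.** *There is a universal constant $c_*>0$ with the following property. Let $P$ be irreducible and put $\omega=\max(\kappa/25,\ c_*\alpha\beta)$. Then*

$$1-\rho\ge\omega\gamma\ge\omega\bar\phi^2/8,$$

*and $\|P^tf\|_2\le e^{1-\omega\gamma t/6}\|f\|_2$ for all $f\in L^2_0$ and $t\ge0$.*

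The proof consists of two lower bounds on the quantity

$$\Psi=\min\{\|(z-P)f\|_2:\ |z|=1,\ f\in L^2_0,\ \|f\|_2=1\}.$$

The first lemma is a discrete-time form of Wei's resolvent estimate [21], which is used for a similar purpose in [7].

**Lemma 3.3.** *One has $1-\rho\ge\Psi$, and $\|P^tf\|_2\le e^{1-\Psi t/6}\|f\|_2$ on $L^2_0$.*

*Proof.* For the first claim, test $\Psi$ on an eigenfunction with eigenvalue $\rho z$, $|z|=1$. For the second, assume $\Psi>0$, so that $\rho<1$.

Given $N\ge1$, put $u_t=\min(t,N)P^tf$ for $t\ge0$ and $u_t=0$ for $t<0$. Then $u_{t+1}-Pu_t$ equals $P^{t+1}f$ for $0\le t<N$ and vanishes otherwise. Moreover, for $|z|=1$,

$$\sum_tz^{-t}(u_{t+1}-Pu_t)=(z-P)\sum_tz^{-t}u_t .$$

Parseval's identity and the monotonicity of $\|P^tf\|_2$ give

$$N\|f\|_2^2\ge\Psi^2\sum_t\|u_t\|_2^2\ge\tfrac13\Psi^2N^3\|P^Nf\|_2^2 .$$

Choose $N=\lceil e\sqrt3/\Psi\rceil\le6/\Psi$. Then $\|P^Nf\|_2\le\|f\|_2/e$, and the claim follows by iteration. ∎

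The constant $\kappa$ enters through the next lemma. Write

$$w(x)=\pi(x)^2p(x,x),\qquad \|f\|_w=\sum_xw(x)|f(x)| .$$

The underlying idea is the familiar one that two independent copies of a chain can be merged when they meet. Collision probabilities appear for this reason in bounds on meeting times of reversible walks [4].

**Lemma 3.4.** *For every $f$, one has $\sum_{t\ge0}\|P^{t+1}f-P^tf\|_w\le\|f\|_1$.*

*Proof.* Consider Gini's mean difference

$$\mathcal D(f)=\sum_{x,y}\pi(x)\pi(y)|f(x)-f(y)|\le2\|f\|_1 .$$

By stationarity, $\mathcal D(f)=\sum_{x,y}\pi(x)\pi(y)\Lambda(x,y)$, where

$$\Lambda(x,y)=\sum_{x',y'}p(x,x')p(y,y')|f(x')-f(y')| .$$

For $x\ne y$, use $\Lambda(x,y)\ge|Pf(x)-Pf(y)|$. For $x=y$, keep only the terms with $x'=x$ or $y'=x$, which gives $\Lambda(x,x)\ge2p(x,x)|Pf(x)-f(x)|$. Since the diagonal does not contribute to $\mathcal D(Pf)$,

$$\mathcal D(f)\ge\mathcal D(Pf)+2\|Pf-f\|_w .$$

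Apply this inequality to $P^tf$ and sum over $t$. ∎

In the next two proofs, $(z,f)$ attains the minimum defining $\Psi$. By the triangle inequality,

$$|1-z|\ge\gamma-\Psi. \tag{6}$$

**Lemma 3.5.** *One has $\Psi\ge\kappa\gamma/25$.*

*Proof.* Suppose that $\Psi<\kappa\gamma/25$. Then $\kappa>0$, so the chain is aperiodic. With $g=(z-P)f$, it follows that $f=\sum_{t\ge0}z^{-t-1}P^tg$. Lemma 3.4 gives $\|Pf-f\|_w\le\|g\|_1\le\Psi$. Since $(z-1)f=g+Pf-f$ and $w\le\pi$,

$$|1-z|\,\|f\|_w\le2\Psi .$$

By Lemma 3.1(b), $v=\operatorname{var}(|f|)\le4\kappa/25$. Also $\pi(|f|)=\sqrt{1-v}$ and $\sum_xw(x)^2/\pi(x)\le\kappa$. The Cauchy–Schwarz inequality therefore yields

$$\|f\|_w\ge\kappa\sqrt{1-v}-\sqrt{\kappa v}\ge\frac{\sqrt{21}-2}{5}\,\kappa\ge\frac\kappa2 .$$

Thus $|1-z|<4\gamma/25$, which contradicts (6). ∎

In Perron–Frobenius theory, an eigenfunction with unimodular eigenvalue has constant modulus, and its argument defines the cyclic classes. The next proof makes this argument stable under errors, with constants independent of $n$.

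**Lemma 3.6.** *One has $\Psi\ge c_*\alpha\beta\gamma$ for a universal constant $c_*>0$.*

*Proof.* Put $\eta=\Psi/\gamma$. Since $\beta\le\alpha$, we may assume that $\eta\le c_0\alpha^2$, where $c_0$ is a small universal constant. The constants $C$ below do not depend on $c_0$. We shall prove that $\beta\le C\eta/\alpha$.

Let $\varpi=6.283\ldots$ be the length of the unit circle, and let $\mathbf e(s)=\exp(\mathrm i\varpi s)$ for $s\in\mathbb T=\mathbb R/\mathbb Z$. Write $z=\mathbf e(\theta)$ with $\theta$ real, and $f=|f|\,\mathbf e(\xi)$ with $\xi:E\to\mathbb T$.

Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac14]$ and equals 1 on $[\frac12,\infty)$. For a function $g$ on $\mathbb T$, put

$$[g]=\psi(|f|)\,g(\xi),\qquad \nu(g)=\pi([g]).$$

Lemma 3.1(b) and Chebyshev's inequality give

$$\pi(|f|<\tfrac12)\le64\eta<\alpha. \tag{7}$$

So $\nu$ is a measure on $\mathbb T$ with total mass in $[1-64\eta,1]$, and it has an atom of mass at least $\alpha$.

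*Step 1: $\nu$ is nearly invariant under rotation by $\theta$.* Let $\|g\|_{C^2}=\max_{0\le k\le2}\|g^{(k)}\|_\infty$. The map $\Phi(r\mathbf e(s))=\psi(r)g(s)$ on the plane has first and second derivatives bounded by $C\|g\|_{C^2}$. Taylor's formula at $Pf(x)$ gives

$$|P\Phi(f)-\Phi(Pf)|\le C\|g\|_{C^2}\big(P|f|^2-|Pf|^2\big).$$

The last factor has mean $1-\|Pf\|_2^2\le2\Psi$. Also $\|\Phi(Pf)-\Phi(zf)\|_1\le C\Psi\|g\|_{C^2}$. Consequently,

$$|\nu(g)-\nu(g(\cdot+\theta))|\le\big\|P[g]-[g(\cdot+\theta)]\big\|_1\le C\Psi\|g\|_{C^2}. \tag{8}$$

*Step 2: $\theta$ is close to a fraction with small denominator.* Let $N=\lceil200/\gamma\rceil$. By Dirichlet's approximation theorem, there are coprime integers $r,d$ with $1\le d\le N$ and $|d\theta-r|\le1/N$. Then

$$d\Psi\le C\eta,\qquad |1-z^d|\le\gamma/30, \tag{9}$$

and (6) shows that $d\ge2$. We claim that

$$d<10/\alpha,\qquad\text{and hence}\qquad d^2\eta\le100c_0. \tag{10}$$

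Put $\ell=\alpha/10$ and suppose that $\ell d\ge1$. The points $j\theta$, $0\le j<d$, lie within $1/d$ of the distinct points $jr/d$ of $\mathbb T$. An arc of length $\ell$ thus contains at most $\ell d+3\le4\ell d$ of them.

Choose $0\le g\le1$, supported in an arc of length $\ell$ and equal to 1 at the atom, with $\|g\|_{C^2}\le C\ell^{-2}$. For $k\le d$, the sum $g_k=\sum_{0\le j<k}g(\cdot+j\theta)$ satisfies $g_k\le4\ell d$ and $\|g_k\|_{C^2}\le Cd/\ell$. Applying (8) to $g_k$ and telescoping, we obtain

$$\nu(g(\cdot+k\theta))\ge\nu(g)-Cd\Psi/\ell\ge\alpha-C\eta/\alpha\ge\alpha/2 .$$

Summing over $0\le k<d$ gives $d\alpha/2\le\nu(g_d)\le4\ell d=2d\alpha/5$. This contradiction proves (10).

*Step 3: $\nu$ is concentrated near $d$ equally spaced points.* Let $u=[\mathbf e(d\,\cdot)]$. Then $|u|\le1$, and (8) gives $\|Pu-z^du\|_1\le Cd^2\Psi$. By Lemma 3.1(a) and (7),

$$|\pi(u)|^2\ge1-4|1-z^d|/\gamma-Cd^2\eta. \tag{11}$$

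With (9) and (10), this shows that $|\pi(u)|\ge\frac12$. Since $\pi(Pu-z^du)=(1-z^d)\pi(u)$, it follows that $|1-z^d|\le Cd^2\Psi$. Therefore

$$|\theta-r/d|\le Cd\Psi, \tag{12}$$

and a second use of (11) gives $|\pi(u)|\ge1-Cd^2\eta$.

Multiply $f$ by a unimodular constant so that $\pi(u)>0$. Then $\int(1-\cos(\varpi ds))\,\nu(\mathrm ds)\le Cd^2\eta$. Hence the set $U$ of points at distance more than $1/(4d)$ from all multiples of $1/d$ satisfies

$$\nu(U)\le Cd^2\eta. \tag{13}$$

*Step 4: the $d$ classes have nearly equal masses.* Let $J=[-\frac1{2d},\frac1{2d})$. Choose smooth functions $0\le g_-\le\mathbf 1_J\le g_+\le1$ such that $g_-=1$ on $[-\frac1{4d},\frac1{4d}]$ and $g_+=0$ outside $(-\frac3{4d},\frac3{4d})$. We can require that $|g_\pm'|\le Cd$ and $|g_\pm''|\le Cd^2$.

Let $g$ be either of these functions. For $k\le d$, at most two terms of $\sum_{0\le j<k}g(\cdot+jr/d)$ overlap, so this sum obeys derivative bounds of the same order. Apply (8) to the sum, and use (12) to replace $\theta$ by $r/d$. After telescoping,

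$$|\nu(g(\cdot+kr/d))-\nu(g)|\le Cd^2\Psi\le Cd\eta .$$

As $k$ runs from 0 to $d-1$, the point $kr/d$ runs through all multiples of $1/d$. The sum of these $d$ translates of $g$ equals 1 outside $U$ and lies in $[0,2]$ on $U$. By (7) and (13), its integral is within $Cd^2\eta$ of 1. So each translate has integral within $Cd\eta$ of $1/d$, and the same is true of $\nu(J+j/d)$.

Finally, let $A_j=\{x:\xi(x)\in J+j/d\}$ for $0\le j<d$. By (7), $|\pi(A_j)-1/d|\le Cd\eta$. These classes are non-empty by (10), if $c_0$ is small enough. Thus $\beta\le Cd\eta\le C\eta/\alpha$. ∎

*Proof of Theorem 3.1.* Lemmas 3.5 and 3.6 give $\Psi\ge\omega\gamma$. Apply Lemmas 3.3 and 3.2. ∎

### 3.3. Estimates in total variation

**Theorem 3.2.** *Let $P$ be irreducible. For every $x\in E$ and all integers $s,t\ge0$,*

$$\Delta_x(t+s)\le h_x(t)+32e^{-\kappa\gamma s/600},\qquad h_x(t+s)\le\Delta_x(t)+2e^{-\gamma s/16}. \tag{14}$$

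*If $\kappa>0$, then*

$$\frac{t_{\rm H}}4\le t_{\rm mix}\le C\Big(t_{\rm H}+\frac1{\kappa\gamma}\Big)\le\frac{16C\,t_{\rm H}}{\kappa}. \tag{15}$$

*If $\beta>0$, then*

$$t_{\rm mix}\le C\,\frac{\log(2/\alpha)}{\alpha\beta}\,t_{\rm H}. \tag{16}$$

In particular, along a sequence of chains with $\kappa\gamma\,t_{\rm mix}\to\infty$, cutoff for $\max_x\Delta_x$ is equivalent to cutoff for $\max_xh_x$.

The passage from a maximal inequality to (14) follows [2]. The new work is to prove such an inequality without reversibility. The first lemma shows that, for any irreducible chain, a time interval of length about $1/\gamma$ controls the entire future.

**Lemma 3.7.** *Let $R=\lceil8/\gamma\rceil$. For every $f$,*

$$\Big\|\sup_{s\ge0}|P^sf|\Big\|_2\le4\,\Big\|\max_{0\le s<2R}|P^sf|\Big\|_2 .$$

*Proof.* Let $M=(P+\cdots+P^R)/R$. Since $(I-P)M=(P-P^{R+1})/R$, the norm of $M$ on $L^2_0$ is at most $2/(\gamma R)\le\frac14$.

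Put $u_s=|P^sf|$, so that $u_{s+r}\le P^ru_s$. We construct constants $b_k$ and functions $g_k\ge0$ such that

$$u_s\le b_k+g_k\qquad\text{for }kR\le s<(k+2)R. \tag{17}$$

Start with $b_0=0$ and $g_0=\max_{s<2R}u_s$. Given (17), put $v_k=M(g_k-\pi(g_k))$. If $(k+1)R\le s<(k+2)R$, then (17) applies to $s-1,\dots,s-R$. Averaging the inequalities $u_s\le P^ru_{s-r}$ over $1\le r\le R$, and then applying $P^R$, gives

$$u_s\le b_k+\pi(g_k)+v_k,\qquad u_{s+R}\le b_k+\pi(g_k)+P^Rv_k .$$

We may therefore take $b_{k+1}=b_k+\pi(g_k)$ and $g_{k+1}=|v_k|+|P^Rv_k|$. Then $\|g_{k+1}\|_2\le\frac12\|g_k\|_2$. Finally, $\sup_su_s\le\sum_k(\pi(g_k)+g_k)$, and the right side has norm at most $4\|g_0\|_2$. ∎

**Lemma 3.8.** *If $\pi(f)=0$ and $|f|\le1$, then for all $s\ge0$,*

$$\Big\|\sup_{t\ge s}|P^tf|\Big\|_2\le16e^{-\kappa\gamma s/600}.$$

*Proof.* The bound is trivial unless $\kappa\gamma s\ge20$. In that case, put $L=\lfloor s/2-10/(\kappa\gamma)\rfloor$ and $v_t=P^tf$.

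The states with $\pi(x)<\kappa/2$ have total $w$-weight at most $\kappa/2$. So Lemma 3.4, applied to $v_L$, provides a state $o$ such that

$$\pi(o)\ge\kappa/2,\qquad \sum_{t\ge L}|v_{t+1}(o)-v_t(o)|\le2\|v_L\|_1/\kappa. \tag{18}$$

Let $\tau$ be the hitting time of $o$. For $t\ge2L$, define

$$\tilde v_t(y)=\mathrm E_y\big[v_{t-\tau}(o)\,\mathbf 1_{\{\tau\le L\}}\big].$$

By the strong Markov property, $|v_t(y)-\tilde v_t(y)|\le\mathrm P_y(\tau>L)$. By (18), for every $y$,

$$\sum_{t\ge2L}|\tilde v_{t+1}(y)-\tilde v_t(y)|\le2\|v_L\|_1/\kappa .$$

Consider $\lceil1/\kappa\rceil$ consecutive blocks of $2R$ integers, the first of which starts at $2L$. One of these blocks, say $W=[t_0,t_0+2R)$, satisfies

$$\sum_{t\in W}\|\tilde v_{t+1}-\tilde v_t\|_1\le2\|v_L\|_1 .$$

As $R\le10/\gamma$, we have $t_0\le2L+20/(\kappa\gamma)\le s$. Using Theorem 3.1 and Lemma 3.1(c), we find

$$\begin{aligned}\Big\|\max_{t\in W}|v_t|\Big\|_1&\le\|v_{t_0}\|_1+2\|v_L\|_1+2\,\mathrm P_\pi(\tau>L)\\&\le3e^{1-\kappa\gamma L/150}+4e^{-\kappa\gamma L/16}\le13e^{-\kappa\gamma L/150}.\end{aligned}$$

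The maximum is bounded by 1, so its squared $L^2$ norm obeys the same bound. Lemma 3.7, applied to $v_{t_0}$, now gives

$$\Big\|\sup_{t\ge t_0}|v_t|\Big\|_2\le15e^{-\kappa\gamma L/300}.$$

The lemma follows because $\kappa\gamma L\ge\kappa\gamma s/2-12$. ∎

*Proof of Theorem 3.2.* Let $S\subset E$ and $f=\mathbf 1_S-\pi(S)$. For any non-empty set $B$, the strong Markov property gives

$$|P^{t+s}f(x)|\le\mathrm P_x(\tau_B>t)+\max_{y\in B}\,\sup_{r\ge s}|P^rf(y)|. \tag{19}$$

Take for $B$ the set of states where this supremum is at most $32e^{-\kappa\gamma s/600}$. By Lemma 3.8, $\pi(B)\ge\frac34$. Maximizing over $S$ proves the first inequality in (14). The second follows from Lemma 3.1(c) and the bound

$$\mathrm P_x(\tau_B>t+s)\le\Delta_x(t)+\mathrm P_\pi(\tau_B>s).$$

Since $h_x(t)\le t_{\rm H}/t$, (15) follows from (14) and Lemma 3.2.

For (16), let $\tau$ be the hitting time of a state $x_*$ of mass $\alpha$. Lemma 3.1(c) gives $\mathrm E_\pi[\tau]\le16/(\alpha\gamma)$. The states $y$ with $\mathrm E_y[\tau]\le2\mathrm E_\pi[\tau]$ have total mass at least $\frac12$. Hence

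$$\max_x\mathrm E_x[\tau]\le t_{\rm H}+32/(\alpha\gamma)\le Ct_{\rm H}/\alpha .$$

By Theorem 3.1, $|P^rf(x_*)|\le\alpha^{-1/2}e^{1-c\alpha\beta\gamma r}$. Apply (19) with $B=\{x_*\}$, and use $1/\gamma\le15t_{\rm H}$. ∎

### 3.4. Optimality of the estimates

**Theorem 3.3.** *Let $\pi$ be a positive probability distribution on $E$.*

(a) *The relations (3) hold, the suprema being over lazy irreducible chains with stationary distribution $\pi$.*

(b) *Over all irreducible chains with stationary distribution $\pi$,*

$$c\,\alpha\beta\le\inf\frac{1-\rho}\gamma\le C\beta,\qquad \frac{c\,\alpha\beta}{\log(2/\alpha)}\le\inf\frac{t_{\rm H}}{t_{\rm mix}}\le C\beta .$$

(c) *Suppose that $n$ is prime and $\pi=(a+b,a,\dots,a)$, with $0<b\le a/2$. Then $\beta=b$, and the first infimum in* (b) *is of order $\alpha\beta$.*

**Corollary 3.1.** *Let $\mathcal F$ be a family of positive distributions on finite sets with at least two points. The following statements are equivalent. In* (ii)–(iv), *one constant $K>0$ must serve for all irreducible chains whose stationary distribution belongs to $\mathcal F$.*

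(i) $\inf_{\pi\in\mathcal F}\beta>0$.

(ii) $1-\rho\ge K\bar\phi^2$.

(iii) $1-\rho\ge K\gamma$.

(iv) $t_{\rm mix}\le t_{\rm H}/K$.

The slow chains all come from one construction. Let $(A_j)_{j\in\mathbb Z/d\mathbb Z}$, $d\ge2$, be a partition of $E$ with masses $m_j>0$, and let $0<a\le\min_jm_j$. Define the *cyclic chain* by

$$p(x,\cdot)=\Big(1-\frac a{m_j}\Big)\pi(\cdot\mid A_j)+\frac a{m_j}\,\pi(\cdot\mid A_{j+1}),\qquad x\in A_j .$$

It is irreducible, with stationary distribution $\pi$. Put $\sigma=\sum_jm_j(m_j-a)$.

**Lemma 3.9.** *There is a universal constant $c_1>0$ such that, if $\sigma\le c_1$, the cyclic chain satisfies*

$$\frac{1-\rho}\gamma\le C\sigma,\qquad\frac{t_{\rm H}}{t_{\rm mix}}\le C\sigma,\qquad\frac{1-\rho}{\bar\phi^2}\le\frac{C\sigma}a .$$

*Proof.* If $\pi(B)\ge\frac12$, then $\pi(B\mid A_j)\ge\frac12$ for some $j$. The mean sojourn in $A_k$ is $m_k/a$. From any state, the first positive time at which the chain is in $A_j$ therefore has mean at most $1/a$. The position at that time has law $\pi(\cdot\mid A_j)$. Thus $t_{\rm H}\le2/a$, and Lemma 3.2 gives $\gamma\ge ca$ and $\bar\phi\ge ca$.

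Solving the eigenvalue equation for functions constant on classes shows that $e^{a\zeta}$ is an eigenvalue whenever

$$\Theta(\zeta):=\prod_j\Big(1+\frac{m_j}a(e^{a\zeta}-1)\Big)=1 .$$

For $|\zeta|\le8$, the $j$th factor differs from $e^{m_j\zeta}$ by

$$\Big|\sum_{k\ge2}m_j\big(m_j^{k-1}-a^{k-1}\big)\frac{\zeta^k}{k!}\Big|\le Cm_j(m_j-a).$$

It follows that $|\Theta(\zeta)-e^\zeta|\le C_1\sigma$ on this disc, for a universal constant $C_1$.

Put $r=4C_1\sigma$, and choose $c_1$ so that $r\le\frac12$. On the circle $|\zeta-\mathrm i\varpi|=r$, one has $|e^\zeta-1|\ge r/2$. By Rouché's theorem, $\Theta=1$ at some point $\zeta$ with $|\zeta-\mathrm i\varpi|\le r$. If $\sigma=0$, take $\zeta=\mathrm i\varpi$. Since $a\le\frac12$, the eigenvalue $e^{a\zeta}$ differs from 1. Hence $\rho\ge e^{-Ca\sigma}$.

Evaluating an eigenfunction at a point of largest modulus gives $\rho^t\le2\max_x\Delta_x(t)$. So $1/t_{\rm mix}\le Ca\sigma$, and the three bounds follow. ∎

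*Proof of Theorem 3.3.* The upper bounds in (a) and the lower bounds in (b) and (c) follow from Theorems 3.1 and 3.2.

For the converse bounds, we use Lemma 3.9. If the partition in question has $\sigma>c_1$, we use instead the lazy chain $p(x,y)=\frac12(\mathbf 1_{\{x=y\}}+\pi(y))$. This chain has $(1-\rho)/\gamma=1$ and $t_{\rm H}/t_{\rm mix}\le4$, so the first two conclusions of the lemma hold for it.

For (a), take the partition into singletons and $a=\frac12\min\pi$. The cyclic chain is lazy and $\sigma\le\chi$.

For (b), take a partition attaining $\beta$ and $a=\min_jm_j$. Then $\sigma\le\beta$.

For (c), the partition into singletons has imbalance $b$. Since $n$ is prime, any other admissible partition has two classes of different cardinalities, and their masses differ by at least $a-b\ge b$. Thus $\beta=b$. The cyclic chain on singletons with parameter $a$ has $\sigma=(a+b)b=\alpha\beta$. ∎

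*Proof of Corollary 3.1.* Since $\alpha\ge\beta$, Theorem 3.3(b) shows that (i), (iii) and (iv) are equivalent. By Lemma 3.2, (iii) implies (ii).

It remains to find, when $\beta$ is small, a chain with $(1-\rho)/\bar\phi^2\le C\sqrt\beta$. Take a partition attaining $\beta$, and let $a=\min_jm_j$. If $a\ge\sqrt\beta$, Lemma 3.9 gives the claim. Otherwise $\alpha\le a+\beta\le2\sqrt\beta$. There is then a partition into two classes whose masses differ by at most $2\sqrt\beta$. Its lighter class has mass at least $\frac14$, and Lemma 3.9 applies to this partition. ∎

## 4. Application to the Metropolis–Hastings dynamics

Let $H\ge0$ be a function on $E$ that vanishes only at $x_*$, and let $\pi$ be proportional to $e^{-H/T}$. Let $q$ be a symmetric irreducible proposal matrix and $F:(0,1]\to(0,1]$. As in [10], the Metropolis–Hastings matrix $P_T$ is defined for $x\ne y$ by

$$p_T(x,y)=q(x,y)\,F\big(e^{-|H(x)-H(y)|/T}\big)\min\{1,\pi(y)/\pi(x)\}.$$

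Let $q_*$ be the minimum of the product of the first two factors over the edges of the proposal graph.

Let $m$ be the least number such that every $x$ is joined to $x_*$ by a path on which $H\le H(x)+m$. This is the elevation constant of Holley and Stroock [14]. Fix one such self-avoiding path for each $x$. Let $\ell$ be the greatest length of these paths, and $b$ the greatest number of them that share an edge.

**Theorem 4.1.** *Let $1/n<\alpha_0<1$ and*

$$0<T\le\frac{\min_{x\ne x_*}H(x)}{\log\big(\alpha_0(n-1)/(1-\alpha_0)\big)} .$$

*Let $P$ be a transition matrix with stationary distribution $\pi$ such that $(P+P^*)/2=P_T$, for example $P=P_T$. Then $\pi(x_*)\ge\alpha_0$ and*

$$1-\rho\ \ge\ \frac{\alpha_0(\alpha_0-1/n)\,q_*}{25\,b\,\ell}\;e^{-m/T}.$$

*Proof.* Put $r=(1-\alpha_0)/(\alpha_0(n-1))$. The condition on $T$ says that $e^{-H(x)/T}\le r$ for $x\ne x_*$. Hence $\pi(x_*)\ge\alpha_0$ and $p(x_*,x_*)=p_T(x_*,x_*)\ge1-r$. Therefore

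$$\kappa\ge\alpha_0^2(1-r)\ge\alpha_0(\alpha_0-1/n).$$

Next we use the path method of [5, 14]. Every edge $\{y,y'\}$ on the path from $x$ satisfies $\pi(y)p_T(y,y')\ge q_*e^{-m/T}\pi(x)$. By the Cauchy–Schwarz inequality,

$$\operatorname{var}(f)\le\sum_x\pi(x)|f(x)-f(x_*)|^2\le\frac{b\,\ell\,e^{m/T}}{q_*}\sum_{\{y,y'\}}\pi(y)p_T(y,y')|f(y)-f(y')|^2 .$$

The matrices $P$ and $P_T$ have the same stationary flow out of each set, so $P$ is irreducible. By (5), $\gamma\ge q_*e^{-m/T}/(b\ell)$. Theorem 3.1 completes the proof. ∎

## 5. Discussion

Theorem 4.1 answers the request in [10] for estimates at lower confidence levels. It also replaces the factor $e^{-2m/T}$ of that article by the true exponential order $e^{-m/T}$, at the price of the path length $\ell$. Like the bound of [10], and unlike that of [15], it does not involve the smallest non-zero energy difference along an edge.

The bounds are strongest when a few states carry a fixed share of the mass and the rest of the space is large. Consider the lazy cyclic chain from the proof of Theorem 3.3(a), with one state of mass $\frac12$ and $n-1$ states of equal mass. The gap of its additive reversibilization is of order $n^{-2}$, whereas (15) gives $t_{\rm mix}\le Cn$. When $\pi$ is diffuse, the factor $1/\chi$ is large, and (3) shows that no bound on the ratio $t_{\rm mix}/t_{\rm H}$ in terms of $\pi$ alone can avoid it.

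For a continuous-time chain with generator $\mathcal L$, one can apply the results to $P=I+\varepsilon\mathcal L$ and let $\varepsilon\to0$. The estimates involving $\kappa$ in Theorems 3.1 and 3.2 then hold in their continuous-time form, with $\chi$ in place of $\kappa$ and no dependence on the largest jump rate.

The numerical constants have not been optimized. For reversible chains with $\pi(x_*)$ close to 1, the constant of [10] is better than the one in Theorem 3.1. Two questions remain open for chains without holding. We do not know whether the logarithm in (16) is needed. Nor have we determined the order of $\inf(1-\rho)/\gamma$ for every $\pi$: the bounds $\alpha\beta$ and $\beta$ match only when $\alpha$ is bounded away from zero.
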